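# Approachability with Discounting beyond Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmona and Sabourian (2021) proved that several discounted notions of approachability coincide with Blackwell's (1956) notion for closed convex sets. We treat arbitrary closed sets, in finite games with publicly observed vector payoffs. For any family of nonincreasing discount functions, we characterize the sets that can be approached under all its members at once, and give a sub-Gaussian error bound. Our main result compares two families, the first of which is tight up to scale. Approachability for the first implies approachability for the second, in all games, exactly when each finite tuple from the second is a limit of time changes of tuples from the first. As a consequence, we determine all pairwise implications among Carmona and Sabourian's conditions. We also show that Blackwell's approachability neither implies nor follows from discounted approachability by a strategy that does not depend on the discount factor.

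*Journal of Economic Literature* Classification Numbers: C72; C73

Keywords: Approachability; Discounting; Repeated Games.

## 1 Introduction

Blackwell (1956) identified the closed convex sets towards which a player can steer the average payoff of a repeated game with vector payoffs. They are the sets that he can hit, in expectation, against any announced mixed action of his opponent. Carmona and Sabourian (2021, Theorem 2) showed that, for closed convex sets, the same condition characterizes three discounted notions: approachability with discounting, $(\delta,t)$-approachability and securability.

Convexity matters because a discounted average is a mixture of arithmetic averages. When the target is not convex, controlling the latter need not control the former. What a player can achieve then depends on which averages his strategy has to handle at the same time.

In this paper we keep Carmona and Sabourian's model and remove the convexity assumption. We show that each of their notions amounts to approaching the target simultaneously under a family of nonincreasing discount functions. Theorem 1 characterizes this property for every such family and every closed set. Theorem 2, the main result, says when approachability for one family implies approachability for another in all games: this happens exactly when the second family can be obtained from the first by changing the clock and taking limits. The first family must satisfy a tightness condition, which holds for arithmetic, discounted and truncated discounted averages. Theorem 3 uses these results to settle all pairwise implications among the conditions of Carmona and Sabourian, and it contains their theorem as a special case. Theorem 4 shows that the convex sets are the only closed sets for which their equivalence holds in every game.

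The main difficulty is to prove that time changes account for all implications. We build a game in which player 1 reports the time and lists the actions that his opponent has recently used often. The target consists of the averages produced by honest reports. Player 1 cannot list actions that have not yet been chosen, so any successful strategy must report the times in nearly increasing order. His reports then supply the time change.

The closest earlier work on nonconvex targets deals with particular families. Hou (1971) and Spinat (2002) characterized Blackwell's approachability, and As Soulaimani, Quincampoix and Sorin (2009) related it to a differential game. Vieille (1992) used a differential game to prove that every set is weakly approachable or weakly excludable, and noted that the same holds with discounting. For a single finite-horizon or discounted average, the qualitative content of Theorem 1 is essentially his. Flesch, Laraki and Perchet (2018) allow general weights, for convex targets in quitting games. The Tauberian theorems of Lehrer and Sorin (1992) and Ziliotto (2016) compare values, so that strategies may vary with the evaluation. Our results show that the corresponding equivalence fails in both directions when one strategy must approach a nonconvex set.

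The proof of Theorem 1 adapts known tools: the stable bridges and control with a guide of Krasovskii and Subbotin (1988), the saddle-point tracking rule that Bernstein and Shimkin (2015) use for convex sets, and the hyperbolic cosine estimate of Pinelis (1994). We know of no earlier counterpart to Theorem 2.

## 2 Approachability with discounting for closed sets

A *game* consists of finite action sets $A_1$ and $A_2$, a finite set $X\subset\mathbb R^N$ of signals (vector payoffs), and a distribution $m(i,j)\in\Delta(X)$ for each pair of actions. In period $n$ the players choose actions simultaneously, and a public signal $x_n$ is drawn from the corresponding distribution. Strategies, denoted by $f$ for player 1 and $g$ for player 2, map finite sequences of signals to mixed actions. They induce a probability $\Pr_{f,g}$ on $X^\infty$.

Let $P=\Delta(A_1)$ and $Q=\Delta(A_2)$, let $\bar m(p,q)$ be the expected signal, and put
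$$T(q)=\{\bar m(p,q):p\in P\}.$$
We use the Euclidean norm and write $D>0$ for the diameter of $X$. Throughout, $S\subseteq\mathbb R^N$ is nonempty and closed. For $\delta\in(0,1)$ and $t\in\mathbb N\cup\{\infty\}$, let
$$\bar x_{\delta,t}=\frac{1-\delta}{1-\delta^t}\sum_{n=1}^t\delta^{n-1}x_n,\qquad b(\delta,t)=\frac{1-\delta}{1+\delta}\,\frac{1+\delta^t}{1-\delta^t}.$$

In the next definition, (a) is due to Blackwell, and (b), (d) and (e) to Carmona and Sabourian.

**Definition 1.** The set $S$ is

(a) *approachable* if there is $f$ such that, for each $\varepsilon>0$, there is $t_0$ with
$$\Pr\nolimits_{f,g}\Big(d\big(\tfrac1t\textstyle\sum_{n\le t}x_n,S\big)\ge\varepsilon\text{ for some }t\ge t_0\Big)<\varepsilon\quad\text{for all }g;$$

(b) *approachable with discounting* if there are strategies $(f_\delta)$ such that, for each $\varepsilon>0$ and each $\delta$ close enough to 1, there is $t_0\in\mathbb N$ with
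$$\Pr\nolimits_{f_\delta,g}\big(d(\bar x_{\delta,t},S)\ge\varepsilon\text{ for some }t_0\le t\le\infty\big)<\varepsilon\quad\text{for all }g;$$

(c) *uniformly approachable with discounting* if (b) holds with $f_\delta$ independent of $\delta$;

(d) *$(\delta,t)$-approachable for all $\delta$ and $t$* if there are $c_1,c_2,c_3>0$ such that, for each $\delta$ and each finite $t$, some $f$ satisfies
$$\Pr\nolimits_{f,g}\big(d(\bar x_{\delta,t},S)\ge\varepsilon\big)<\Big(\frac{c_3}{\varepsilon}-\varepsilon\Big)c_1e^{-c_2\varepsilon^4/b(\delta,t)}+\varepsilon\quad\text{for all }g\text{ and }\varepsilon>0;$$

(e) *securable* if there are $c_1,c_2>0$ such that, for each $g$, some $f$ satisfies
$$\Pr\nolimits_{f,g}\big(d(\bar x_{\delta,t},S)\ge\varepsilon\big)<c_1e^{-c_2\varepsilon^2/b(\delta,t)}\quad\text{for all }\delta,\ t\in\mathbb N\text{ and }\varepsilon>0.$$

We now put these notions in a common form. A *discount function* is a nonincreasing, right-continuous probability density $w$ on $(0,\infty)$, and a *family* is a nonempty set of discount functions. When periods have length $h>0$, define
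$$\theta_n(w,h)=\int_{(n-1)h}^{nh}w,\qquad \bar x(w,h)=\sum_{n\ge1}\theta_n(w,h)\,x_n .$$

For $r\ge0$ and $s\in(0,\infty]$ with $(r,s)\ne(0,\infty)$, let $w_{r,s}$ be the density proportional to $e^{-rt}$ on $(0,s)$. Let $\mathcal G$ be the family of all these densities, $\mathcal U$ the subfamily with $r=0$, and $\mathcal E$ the subfamily with $s=\infty$. For $r>0$ and $\delta=e^{-rh}$, we have $\bar x(w_{r,th},h)=\bar x_{\delta,t}$.

**Definition 2.** Let $W$ be a family. The set $S$ is *$W$-approachable* if there are strategies $(f_h)_{h>0}$ such that, for all $w\in W$ and $\varepsilon>0$,
$$\lim_{h\to0}\ \sup_g\Pr\nolimits_{f_h,g}\big(d(\bar x(w,h),S)\ge\varepsilon\big)=0.$$
It is *$W$-excludable* if there are $w_1,\dots,w_k\in W$, $\varepsilon>0$ and strategies $(g_h)_{h>0}$ such that
$$\lim_{h\to0}\ \inf_f\Pr\nolimits_{f,g_h}\Big(\max_{i\le k}d(\bar x(w_i,h),S)\ge\varepsilon\Big)=1.$$

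The condition that replaces Blackwell's is stated in terms of paths. A *path* is a measurable map $y:(0,\infty)\to\operatorname{co}X$, considered up to null sets. With the weak\* topology of $L^\infty$, the paths form a compact metrizable space. We write $\langle w,y\rangle=\int_0^\infty w(t)y(t)\,dt$.

**Definition 3.** A set $Y$ of paths is *extendable at $t\ge0$* if, for all $y\in Y$ and $q\in Q$, some path in $Y$ agrees with $y$ before $t$ and takes values in $T(q)$ after $t$. It is *responsive* if it is nonempty, closed and extendable at every $t\ge0$.

**Theorem 1.** *For every game, closed set $S$ and family $W$, the following are equivalent:*

1. *There is a responsive set $Y$ with $\langle w,y\rangle\in S$ for all $w\in W$ and $y\in Y$.*
2. *For each $h>0$ there is $f$ such that, for all $w\in W$, $g$ and $\varepsilon>0$,*
$$\Pr\nolimits_{f,g}\big(d(\bar x(w,h),S)\ge\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2}{8D^2\theta_1(w,h)}\Big).\tag{1}$$
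3. *$S$ is $W$-approachable.*
4. *$S$ is not $W$-excludable.*

To compare families, let $\Phi_w(t)=\int_0^tw$. Discount functions $w_1,\dots,w_k$, not necessarily distinct, trace a monotone curve $(\Phi_{w_1}(t),\dots,\Phi_{w_k}(t))$ in $[0,1]^k$. Their *profile* is this curve parametrized by the mean of its coordinates. Thus, with $\bar w=\frac1k\sum_iw_i$, it is the map $\gamma:[0,1]\to[0,1]^k$ given by
$$\gamma(\Phi_{\bar w}(t))=(\Phi_{w_1}(t),\dots,\Phi_{w_k}(t)),\qquad t\in[0,\infty].$$
Two tuples have the same profile exactly when one increasing change of time, between the supports of their means, carries the first to the second.

A family $W$ is *tight up to scale* if, for each $\eta>0$, there is $K$ such that every $w\in W$ gives mass at least $1-\eta$ to some interval $[a,Ka]$ with $a>0$. Finite families have this property, and so do $\mathcal G$ and its subfamilies (Lemma 4).

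**Theorem 2.** *Let $W$ be a family that is tight up to scale, and let $V$ be any family. The following are equivalent:*

1. *In every game, every closed $W$-approachable set is $V$-approachable.*
2. *For every $k$, the profile of each $k$-tuple from $V$ is a uniform limit of profiles of $k$-tuples from $W$.*

*If condition 2 fails, then condition 1 fails for a finite union of cubes, in a game whose signals are deterministic and reveal both actions.*

For instance, the hyperbolic densities $\beta(1+t)^{-1-\beta}$, $\beta>0$, have the same profiles as $\mathcal E$. Hence every $\mathcal E$-approachable set is approachable under all of them at once. For sets of discount rates the criterion becomes arithmetical. Given a nonempty $\Lambda\subseteq(0,\infty)$, let $\mathcal E_\Lambda=\{w_{r,\infty}:r\in\Lambda\}$.

**Corollary 1.** *$\mathcal E_\Lambda$-approachability implies $\mathcal E_{\Lambda'}$-approachability, for all games and closed sets, if and only if every finite tuple from $\Lambda'$ is a limit of positive multiples of tuples from $\Lambda$.*

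So the sets of rates $\{1,2\}$ and $\{1,3\}$ impose incomparable requirements. A player who can handle all integer rates can handle all rates, whereas the powers of 2 are not enough.

We return to Definition 1. Conditions C1–C5 below are those of Carmona and Sabourian's Theorem 2.

- **C1.** $S\cap T(q)\neq\emptyset$ for all $q\in Q$.
- **C2.** $S$ is approachable.
- **C3.** $S$ is approachable with discounting.
- **C4.** $S$ is $(\delta,t)$-approachable for all $\delta$ and $t$.
- **C5.** $S$ is securable.
- **C6.** $S$ is uniformly approachable with discounting.
- **C7.** Some closed convex subset of $S$ satisfies C1.

**Theorem 3.** *The following hold for every game and closed set $S$.*

(i) *C2, C5 and C6 are equivalent to $\mathcal U$-, $\mathcal G$- and $\mathcal E$-approachability, respectively. For any one discount function $w$, both C3 and C4 are equivalent to $\{w\}$-approachability.*

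(ii) *C5 holds if and only if a single strategy $f$ satisfies, for all $g$, $\delta$, $t\le\infty$ and $\varepsilon>0$,*
$$\Pr\nolimits_{f,g}\big(d(\bar x_{\delta,t},S)\ge\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2}{16D^2\,b(\delta,t)}\Big).\tag{2}$$
*C3 holds if and only if (2) can be achieved with $f$ depending on $\delta$ and $t$.*

(iii) *We have*
$$\mathrm{C7}\Rightarrow\mathrm{C5}\Rightarrow\mathrm{C2}\Rightarrow\mathrm{C3},\qquad \mathrm{C5}\Rightarrow\mathrm{C6}\Rightarrow\mathrm{C3},\qquad \mathrm{C3}\Leftrightarrow\mathrm{C4}\Rightarrow\mathrm{C1}.$$

*Moreover, any implication between two of the seven conditions that does not follow from (iii) by transitivity fails for some game and closed set.*

For convex $S$, C1 implies C7, so all seven conditions coincide and we recover Carmona and Sabourian's theorem. In that case a strategy independent of $\delta$ can also be obtained from Blackwell's by summation by parts. The interest of (ii) is that it needs no convexity. Securability lets player 1 know $g$ in advance, and (ii) shows that he can do without this knowledge.

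The order $\sqrt{b(\delta,t)}$ of the error in (2) cannot be improved in general. If the signals are independent fair signs and $S=\{0\}$, then $\bar x_{\delta,t}$ has second moment $b=b(\delta,t)$ and fourth moment at most $3b^2$. By Hölder's inequality, its expected distance to $S$ is at least $\sqrt{b/3}$.

The last result gives two senses in which convexity is necessary.

**Theorem 4.** (i) *For every closed nonconvex $S$, there is a game with two actions for each player in which C1 holds and C2–C7 all fail.*

(ii) *Let $W$ be a convex family containing $\mathcal E$. In every game, a closed set is $W$-approachable if and only if it satisfies C7.*

We do not characterize the implications in Theorem 2 when $W$ is not tight up to scale. The games built in its proof have signals of high dimension, and we do not determine the least dimension in which an implication fails.

## A Appendix

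### A.1 Lemmas

For discount functions $w,w'$ and any path $y$,
$$\|\langle w,y\rangle-\langle w',y\rangle\|\le D\|w-w'\|_1.\tag{3}$$
This applies to $\bar x(w,h)$, which equals $\langle w,y\rangle$ for the step path of signals. Hence $W$-approachability is unchanged when $W$ is replaced by an $L^1$-dense subfamily.

**Lemma 1.** *Let $(\xi_n)$ be random vectors adapted to a filtration $(\mathcal F_n)$, with $\|\xi_n\|\le D$. Put $Z_n=\xi_1+\dots+\xi_n$ and $Z_0=0$, and suppose that $E[Z_{n-1}\cdot\xi_n\mid\mathcal F_{n-1}]\le0$ for all $n$. Then, for each nonincreasing probability vector $(\theta_n)$ and $\varepsilon>0$,*
$$\Pr\Big(\Big\|\sum_n\theta_n\xi_n\Big\|\ge\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{2D^2\theta_1}\Big).$$

**Proof.** For $\lambda>0$, the function $\psi(s)=\cosh(\lambda\sqrt s)$ is convex and increasing on $[0,\infty)$. Let $z=\|Z_{n-1}\|$. The variable $z^2+2Z_{n-1}\cdot\xi_n+D^2$ is at least $\|Z_n\|^2$ and lies in $[(z-D)^2,(z+D)^2]$. Its conditional mean is at most the midpoint of that interval. Bounding $\psi$ by its chord gives
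$$E[\cosh(\lambda\|Z_n\|)\mid\mathcal F_{n-1}]\le\tfrac12\cosh(\lambda(z-D))+\tfrac12\cosh(\lambda(z+D))=\cosh(\lambda z)\cosh(\lambda D).$$
It follows that $E\cosh(\lambda\|Z_n\|/\sqrt n)\le e^{\lambda^2D^2/2}$ for all $n$ and $\lambda$.

Let $\alpha_n=(\theta_n-\theta_{n+1})\sqrt{n/\theta_1}$. Since $\sum_n(\theta_n-\theta_{n+1})=\theta_1$ and $\sum_nn(\theta_n-\theta_{n+1})=1$, the Cauchy–Schwarz inequality gives $\sum_n\alpha_n\le1$. Summation by parts gives
$$U:=\frac{\|\sum_n\theta_n\xi_n\|}{\sqrt{\theta_1}}\le\sum_n\alpha_n\frac{\|Z_n\|}{\sqrt n}.$$
By Jensen's inequality, $E\cosh(\lambda U)\le e^{\lambda^2D^2/2}$. Now apply Markov's inequality with $\lambda=\varepsilon/(D^2\sqrt{\theta_1})$. ■

**Lemma 2.** *Let $y_n$ be the average of a path $y$ over $((n-1)h,nh)$. For every discount function $w$,*
$$\Big\|\sum_n\theta_n(w,h)y_n-\langle w,y\rangle\Big\|\le D\,\theta_1(w,h).$$

**Proof.** Let $\bar y$ be the step path with values $y_n$, and let $G(s)=\int_0^s(\bar y-y)$. Since $G$ vanishes at multiples of $h$, we have $\|G(s)\|\le D\min\{s,h\}$. Write $w(t)=\nu((t,\infty))$ for a measure $\nu$. By Fubini's theorem, $\langle w,\bar y\rangle-\langle w,y\rangle=\int G\,d\nu$ and $\int\min\{s,h\}\,\nu(ds)=\int_0^hw$. ■

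**Lemma 3.** *Let $h_l\to0$, and let $Y_l$ be a nonempty set of paths that is extendable at all multiples of $h_l>0$. Let $Y$ be the set of subsequential limits of sequences $y^l\in Y_l$. Then $Y$ is responsive. If $\sup_{y\in Y_l}d(\langle w,y\rangle,S)\to0$, then $\langle w,y\rangle\in S$ for all $y\in Y$.*

*In particular, the closure of a nonempty set that is extendable at all times is responsive.*

**Proof.** The set $Y$ is nonempty and closed because the space of paths is compact and metrizable. Fix $t$ and $q$, and let $y^l\to y$ along a subsequence. Choose $z^l\in Y_l$ that agrees with $y^l$ before $h_l\lceil t/h_l\rceil$ and lies in $T(q)$ afterwards. A further subsequence converges to some $z\in Y$, which agrees with $y$ before $t$. As $T(q)$ is compact and convex, the requirement of lying in $T(q)$ after a given time $s>t$ is weak\* closed. Hence $z$ lies in $T(q)$ after $t$. The claim about $S$ follows from the continuity of $\langle w,\cdot\rangle$. ■

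Given $\eta\in(0,1)$, we call the intervals $I_j=[(1+\eta)^j,(1+\eta)^{j+1})$, $j\in\mathbb Z$, *cells*. For a discount function $w$, let $\hat w$ be the function equal to $w((1+\eta)^{j+1})$ on $I_j$.

**Lemma 4.** (a) *Each cell has $w$-mass at most $\eta$. Also $\hat w\le w$ and $\|w-\hat w\|_1\le\eta$.*

(b) *If $W$ is tight up to scale, there is $R\ge2$ such that each $w\in W$ has a "window" $J(w)$ of $R$ consecutive indices whose cells have total $w$-mass at least $1-\eta$.*

(c) *$\mathcal G$ is tight up to scale.*

**Proof.** Part (a) follows from $w(t)\le1/t$ and $w((1+\eta)t)\le\hat w(t)\le w(t)$. Part (b) holds because the number of cells meeting $[a,Ka]$ is bounded independently of $a$. For (c), put $a=\min\{s,1/r\}$. Then $w_{r,s}(t)\le(e/a)e^{-rt}$. So $(0,\alpha a)$ has mass at most $e\alpha$, and $(\beta a,\infty)$ has mass at most $e^{1-\beta}$ for $\beta\ge1$. ■

Consider a tuple $(w_1,\dots,w_k)$ with profile $\gamma$. Since $\bar w$ is nonincreasing, $\Phi_{\bar w}$ is strictly increasing until it reaches 1. Let $\tau$ be its inverse on $[0,1)$. A change of variables gives
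$$\dot\gamma_i=(w_i/\bar w)\circ\tau\in[0,k]\ \text{ a.e.},\qquad\langle w_i,y\rangle=\int_0^1\dot\gamma_i(u)\,y(\tau(u))\,du.\tag{4}$$

**Lemma 5.** (a) *If every point of a profile $\gamma$ is within $\varepsilon$ of some point of a profile $\gamma'$ in the maximum norm, then $\sup_u\|\gamma(u)-\gamma'(u)\|_\infty\le(k+1)\varepsilon$.*

(b) *Let $W$ be tight up to scale. If profiles $\gamma^l$ of $k$-tuples from $W$ converge uniformly to $\gamma$, then $\dot\gamma^l\to\dot\gamma$ in $L^1$.*

**Proof.** (a) If $\|\gamma(u)-\gamma'(u')\|_\infty\le\varepsilon$, averaging the coordinates gives $|u-u'|\le\varepsilon$. The coordinates of $\gamma'$ are $k$-Lipschitz.

(b) It suffices to show that the derivatives of the profiles of $k$-tuples from $W$ form a totally bounded subset of $L^1$, since the only possible limit point of $(\dot\gamma^l)$ is $\dot\gamma$.

Fix $\eta$ and a tuple. Let $u_i$ equal $\hat w_i$ on the cells of $J(w_i)$ and zero elsewhere, so that $\|w_i-u_i\|_1\le2\eta$. Let $\bar u$ be the mean of the $u_i$, and put $\rho_i=u_i/\bar u\in[0,k]$, with $0/0=0$. Since $u_i=\rho_i\bar u$,
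$$\|\dot\gamma_i-\rho_i\circ\tau\|_1=\int|w_i-\rho_i\bar w|\le\|w_i-u_i\|_1+k\|\bar u-\bar w\|_1\le2(k+1)\eta .$$
The function $\rho_i\circ\tau$ is a step function with values in $[0,k]$ and at most $k(R+1)$ jumps. Such functions form a compact subset of $L^1[0,1]$. ■

### A.2 Proof of Theorem 1

Condition 2 implies condition 3 because $\theta_1(w,h)\to0$ as $h\to0$. Condition 3 implies condition 4 by the union bound.

#### A.2.1 Condition 1 implies condition 2

Fix $h$ and $y^0\in Y$, and put $Z_0=0$. At the start of period $n$, player 1 has computed a path $y^{n-1}\in Y$ and a vector $Z_{n-1}$ from the past signals. By the minmax theorem, there is a pair $(p_n,q_n)$ such that
$$Z_{n-1}\cdot\bar m(p_n,q)\le Z_{n-1}\cdot\bar m(p,q_n)\quad\text{for all }p\in P,\ q\in Q.\tag{5}$$
He selects $y^n\in Y$ that agrees with $y^{n-1}$ before $(n-1)h$ and lies in $T(q_n)$ afterwards. Let $y_n\in T(q_n)$ be its average over period $n$. He plays $p_n$, observes $x_n$, and sets $Z_n=Z_{n-1}+x_n-y_n$.

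This strategy does not depend on $w$. By (5), Lemma 1 applies to $\xi_n=x_n-y_n$ whatever $g$ is. Along each play, the paths $y^n$ converge to a path $y\in Y$ whose period averages are the $y_n$. Since $\langle w,y\rangle\in S$, Lemma 2 gives, with $\theta_n=\theta_n(w,h)$,
$$d(\bar x(w,h),S)\le\Big\|\sum_n\theta_n\xi_n\Big\|+D\theta_1 .$$
If $\varepsilon\ge2D\theta_1$, Lemma 1 with $\varepsilon/2$ yields (1). Otherwise the right side of (1) exceeds $2e^{-1/2}>1$.

#### A.2.2 Condition 4 implies condition 1

Let $w_1,w_2,\dots$ be an $L^1$-dense sequence in $W$. For $l\in\mathbb N$ and $h>0$, consider the following game $\Gamma(l,h)$ of perfect information. In round $n$, player 2 names $q_n\in Q$ and player 1 answers with $y_n\in T(q_n)$. Player 1 wins if
$$d\Big(\sum_n\theta_n(w_i,h)y_n,\,S\Big)\le1/l\quad\text{for all }i\le l.$$
The series converge uniformly, so any win of player 2 is settled after finitely many rounds. In a game with this property, one of the players has a winning strategy (Gale and Stewart, 1953).

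(I) *If, for some $l$, player 2 wins $\Gamma(l,h)$ for all $h\le1/l$, then $S$ is $W$-excludable.*

In the repeated game, player 2 simulates his winning strategy and plays the mixed action $q_n$ that it names. As the simulated answer he takes a maximizer $y_n$ of $Z_{n-1}\cdot y$ over $y\in T(q_n)$, where $Z_n=\sum_{m\le n}(x_m-y_m)$. Whatever $f$ is, the conditional mean of $x_n$ lies in $T(q_n)$. So Lemma 1 applies to $x_n-y_n$.

It follows that, with probability tending to 1 uniformly in $f$, we have $\|\sum_n\theta_n(w_i,h)(x_n-y_n)\|<1/(2l)$ for all $i\le l$. Player 2 wins the simulated play, so on this event $\max_{i\le l}d(\bar x(w_i,h),S)\ge1/(2l)$.

(II) *If $S$ is not $W$-excludable, then condition 1 holds.*

By (I), for each $l$ there is $h_l\le1/l$ such that player 1 has a winning strategy in $\Gamma(l,h_l)$. Let $Y_l$ consist of the step paths, with steps of length $h_l$, formed by his answers in the plays consistent with it. This set is extendable at multiples of $h_l$, because player 2 may name $q$ forever from any round on. Lemma 3 gives a responsive $Y$ with $\langle w_i,y\rangle\in S$ for all $i$ and $y\in Y$. By (3), the same holds for all $w\in W$. ■

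### A.3 Proof of Theorem 2

#### A.3.1 Condition 2 implies condition 1

Let $S$ be $W$-approachable, and take $Y$ from Theorem 1. Fix $v_1,\dots,v_k\in V$, with mean $\bar v$ and profile $\gamma$. Choose tuples $(w^l_1,\dots,w^l_k)$ from $W$ whose profiles $\gamma^l$ converge to $\gamma$, and let $\tau_l$ be the corresponding maps in (4).

On the interval where $\Phi_{\bar v}<1$, the map $\varphi_l=\tau_l\circ\Phi_{\bar v}$ is continuous and strictly increasing. It carries $\bar v\,dt$ to $\bar w^l\,dt$, so preimages of null sets are null. Let $Y_l$ be the set of paths $z$ that agree on this interval with $y\circ\varphi_l$ for some $y\in Y$.

The set $Y_l$ is extendable at every time $t$. If $t$ is in the interval, we use the extendability of $Y$ at $\varphi_l(t)$. Beyond the interval, $z$ is unrestricted. By (4),
$$d(\langle v_i,z\rangle,S)\le\|\langle v_i,z\rangle-\langle w_i^l,y\rangle\|\le D\|\dot\gamma_i-\dot\gamma_i^l\|_1,$$
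and the last term tends to zero by Lemma 5(b). Lemma 3 gives a responsive set on which the averages under $v_1,\dots,v_k$ lie in $S$.

Do this, for each $k$, with the first $k$ terms of an $L^1$-dense sequence in $V$. A second application of Lemma 3, together with (3), gives condition 1 of Theorem 1 for $V$.

#### A.3.2 Condition 1 implies condition 2

Fix $v_1,\dots,v_k\in V$. Their supports are nested intervals, and we number them so that $v_1$ has the largest. The nondecreasing function
$$\omega(\alpha)=\inf_{K>0}\Big\{K\alpha+\max_i\int_{\{v_i>Kv_1\}}v_i\Big\}$$
then tends to zero with $\alpha$. Let $n$ be an integer so large that $\eta=1/n$ satisfies
$$2\eta+\omega(2\eta)<1,\tag{6}$$
and put $\varepsilon_n=4\eta+\omega(2\sqrt{10\eta})$.

We construct a game and a compact $W$-approachable set $S$ with the following property: if $S$ is $V$-approachable, then some $k$-tuple from $W$ has a profile within $(k+1)\varepsilon_n$ of that of $(v_1,\dots,v_k)$. Since $\varepsilon_n\to0$, this proves the implication. Distances between distributions are in total variation, that is, the largest difference over events.

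(I) *The game.*

Take the cells, the integer $R$ and the windows $J(w)$ of Lemma 4. The *clock* of cell $j$ is its residue $c_j\in\mathbb Z_{3R}$. For clocks, write $c\prec c'$ if $c'-c$ is congruent to one of $1,\dots,R-1$. For $j$ and $j'$ in a common window,
$$c_j\prec c_{j'}\iff j<j'.\tag{7}$$

For $w\in W$, let $\pi(w)$ be the distribution of the clock of a time drawn from $w$. Partition $\Delta(\mathbb Z_{3R})$ into finitely many classes of diameter at most $\eta$. The *label* $\lambda_j$ of cell $j$ is the collection of classes that contain $\pi(w)$ for some $w\in W$ with $j\in J(w)$. The *stamp* of cell $j$ is the pair $(c_j,\lambda_j)$.

Player 2 chooses a *letter* $a\in\{1,\dots,Rn^3\}$. Player 1 chooses a clock $c$, a collection $\lambda$ of classes, and a set $L$ of at most $Rn^2$ letters. The signal is the unit vector indexed by $(c,\lambda,L,a)$. Thus $\operatorname{co}X$ is the set of distributions of such quadruples, and $T(q)=\{p\otimes q:p\in P\}$.

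(II) *The set $S$.*

Given a measurable $q:(0,\infty)\to Q$, call a letter $a$ *frequent* in cell $j$ if the Lebesgue average of $q(t)(a)$ over $I_j$ is at least $1/n^2$. Let $L_j$ be the set of letters that are frequent in at least one of the cells $j-R,\dots,j-1$. Then $|L_j|\le Rn^2$. The associated *honest path* is
$$y(t)=1_{(c_j,\lambda_j,L_j)}\otimes q(t)\quad\text{for }t\in I_j,$$
where $1_z$ is the point mass at $z$. Let $S$ be the closure of $\{\langle w,y\rangle:w\in W,\ y\text{ honest}\}$.

The set $L_j$ depends only on the values of $q(\cdot)$ before $I_j$. Hence the set of honest paths is extendable at all times. By Lemma 3 and Theorem 1, $S$ is $W$-approachable.

(III) *Every $\mu\in S$ has the following two properties.*

(a) *For some $w\in W$, the distribution of $(c,\lambda)$ under $\mu$ is within $\eta$ of that of the stamp of a time drawn from $w$.*

(b) *If $B$ is a set of at most $n$ letters, and $(c,\lambda,L,a)$ and $(c',\lambda',L',a')$ are independent draws from $\mu$, then*
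$$\Pr(a\in B,\ c\prec c',\ a\notin L')\le4\eta.$$

Property (a) is immediate. The probability in (b) is continuous in $\mu$, so we may assume that $\mu=\langle w,y\rangle$ with $y$ honest. Generate the two draws by first drawing two times from $w$, in cells $j$ and $j'$. Outside an event of probability at most $2\eta$, both indices are in $J(w)$. In that case $c\prec c'$ means that $0<j'-j<R$, and $a\notin L'$ then implies that $a$ is not frequent in cell $j$.

It remains to bound the probability that $a$ is in $B$ and is not frequent in its own cell. Since $\hat w$ is constant on cells, this probability is at most
$$\|w-\hat w\|_1+\frac{|B|}{n^2}\int\hat w\le2\eta.$$

From now on, suppose that $S$ is $V$-approachable, and let $Y$ be a responsive set for $V$ as in Theorem 1. Given $y\in Y$, let $\mathbb P_i$ be the law of $(t,c,\lambda,L,a)$ when $t$ is drawn from $v_i$ and the quadruple is drawn from $y(t)$. The quadruple has law $\langle v_i,y\rangle\in S$. The density of $\mathbb P_i$ with respect to $\mathbb P_1$ is $v_i(t)/v_1(t)$. Therefore, for every event $A$,
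$$\mathbb P_i(A)\le\omega(\mathbb P_1(A)).\tag{8}$$

(IV) *There is $y\in Y$ such that two independent draws from $\mathbb P_1$ satisfy*
$$\Pr(t'<t,\ c\prec c')\le6\eta.\tag{9}$$

Divide $(0,\infty)$ into $n$ consecutive blocks, each of $v_1$-mass $\eta$. Draw letters $a_1,\dots,a_n$ independently and uniformly. Start from a fixed path in $Y$. For $m=1,\dots,n$ in turn, extend the current path at the beginning of block $m$ with $q=1_{a_m}$, choosing the extension as a function of $a_1,\dots,a_m$ only. On block $m$, the final path $y$ depends only on $a_1,\dots,a_m$ and gives probability one to the letter $a_m$.

If $t'$ lies in an earlier block than $t$, then, given the two times, the letter $a$ is uniform and independent of $L'$. So it belongs to $L'$ with probability at most $Rn^2/(Rn^3)=\eta$. We can therefore fix $a_1,\dots,a_n$ so that
$$\Pr(t'\text{ lies in an earlier block than }t,\ a\in L')\le\eta.$$
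The two times lie in the same block with probability $\eta$. By (III)(b) with $B=\{a_1,\dots,a_n\}$, we have $\Pr(c\prec c',\ a\notin L')\le4\eta$. Adding the three bounds gives (9). We fix this path $y$.

(V) *There are $w_1,\dots,w_k\in W$ and an integer-valued function $\kappa=\kappa(c)$ such that the law of $\kappa$ under $\mathbb P_i$ is within $3\eta$ of the law of the cell index under $w_i$. Moreover, two independent draws from $\mathbb P_1$ satisfy*
$$\Pr(t'<t,\ \kappa<\kappa')\le10\eta.\tag{10}$$

Let $u_i\in W$ be given by (III)(a) for $\mu=\langle v_i,y\rangle$. Put $w_1=u_1$, and let $\Sigma$ be the set of stamps of the cells in $J(w_1)$. Then $\mathbb P_1((c,\lambda)\notin\Sigma)\le2\eta$.

Let $i\ge2$. By (8), a time drawn from $u_i$ has a stamp outside $\Sigma$ with probability at most $\eta+\omega(2\eta)$. It lies outside the window of $u_i$ with probability at most $\eta$. By (6), some $j'\in J(u_i)$ has the same stamp as some $j\in J(w_1)$. The class of $\pi(u_i)$ thus belongs to $\lambda_{j'}=\lambda_j$. By the definition of $\lambda_j$, there is $w_i\in W$ with $j\in J(w_i)$ and with $\pi(w_i)$ within $\eta$ of $\pi(u_i)$.

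Enlarge $J(w_1)$ by $R$ indices on each side, to a set $J^+$ of $3R$ consecutive indices. It contains every $J(w_i)$. Let $\kappa(c)$ be the element of $J^+$ congruent to $c$. The law of $c$ under $\mathbb P_i$ is within $2\eta$ of $\pi(w_i)$. Also $\kappa(c_j)=j$ on $J^+$, whose cells have $w_i$-mass at least $1-\eta$. This proves the first claim.

With probability at least $1-4\eta$, both draws from $\mathbb P_1$ have stamps in $\Sigma$, and then $\kappa,\kappa'\in J(w_1)$. So (10) follows from (7) and (9).

(VI) *The profiles of $(w_i)$ and $(v_i)$ are within $(k+1)\varepsilon_n$ of each other.*

Fix a time $s$, in cell $j$ say, and let $A=\{\kappa<j\}$. By (V) and Lemma 4(a),
$$|\Phi_{w_i}(s)-\mathbb P_i(A)|\le4\eta\quad\text{for all }i.$$
Choose $s^*\in[0,\infty]$ such that the event $A^*=\{t<s^*\}$ satisfies $\mathbb P_1(A^*)=\mathbb P_1(A)$. The events $A\setminus A^*$ and $A^*\setminus A$ then have the same $\mathbb P_1$-probability $\alpha$.

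If the first of two independent draws is in $A\setminus A^*$ and the second is in $A^*\setminus A$, then $t'<t$ and $\kappa<\kappa'$. Hence $\alpha^2\le10\eta$ by (10). Applying (8) to the symmetric difference of $A$ and $A^*$, we get
$$|\mathbb P_i(A)-\Phi_{v_i}(s^*)|\le\omega(2\sqrt{10\eta})\quad\text{for all }i.$$
Thus $|\Phi_{w_i}(s)-\Phi_{v_i}(s^*)|\le\varepsilon_n$ for all $i$, and Lemma 5(a) completes the step.

Finally, suppose that condition 2 fails for $(v_1,\dots,v_k)$. For large $n$, the compact set $S$ is then $W$-approachable but not $V$-approachable. By Theorem 1 it is $V$-excludable, with some margin $\varepsilon$. Cover it by finitely many closed cubes lying within $\varepsilon/2$ of it. Their union is still $W$-approachable and $V$-excludable. ■

#### A.3.3 Proof of Corollary 1

Exponential densities with rates $r_1,\dots,r_k$ trace the curve $(1-z^{r_i/r_1})_{i\le k}$, $z\in[0,1]$. By Lemma 5(a), their profile $\gamma$ depends continuously on the ratios $r_i/r_1\in(0,\infty)$. Conversely, $\gamma(1/2)$ lies in $(0,1)^k$, and
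$$\frac{r_i}{r_1}=\frac{\log(1-\gamma_i(1/2))}{\log(1-\gamma_1(1/2))}.$$
So a sequence of such profiles converges to another such profile exactly when the ratios converge to the corresponding ratios. Now apply Theorem 2. ■

### A.4 Proof of Theorem 3

#### A.4.1 Parts (i) and (ii)

For $h=1$ and $w=w_{-\log\delta,\,t}$, we have $\theta_1=(1-\delta)/(1-\delta^t)$, and so
$$b(\delta,t)\le\theta_1\le2b(\delta,t).\tag{11}$$

(I) *C2 is equivalent to $\mathcal U$-approachability.*

Assume C2 and use the same strategy for all $h$. By (3), $\bar x(w_{0,s},h)$ differs from the arithmetic average over $\lceil s/h\rceil$ periods by an amount that tends to zero uniformly in the play. So $S$ is $\mathcal U$-approachable. Conversely, (1) with $h=1$ and $w=w_{0,t}$ gives the bound $2e^{-t\varepsilon^2/(8D^2)}$, which is summable in $t$.

(II) *C5, $\mathcal G$-approachability and (2) with a single strategy are equivalent.*

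By (1) and (11), $\mathcal G$-approachability implies (2), and (2) implies C5 with $c_1=3$.

Assume C5, and let $\mathcal G_0$ be the dense subfamily of $\mathcal G$ with $r>0$ and $s<\infty$. Given any strategies $(g_h)$, let $f_h$ be the reply to $g_h$ provided by securability. For $w_{r,s}\in\mathcal G_0$, put $\delta=e^{-rh}$ and $t=\lceil s/h\rceil$. As $h\to0$, we have $b(\delta,t)\to0$, and $\bar x(w_{r,s},h)-\bar x_{\delta,t}\to0$ uniformly by (3). Hence $d(\bar x(w_{r,s},h),S)\to0$ in probability under $(f_h,g_h)$.

So $S$ is not $\mathcal G_0$-excludable. By Theorem 1 and density, it is $\mathcal G$-approachable.

(III) *C3 is equivalent to $\{w\}$-approachability for any $w$, and C6 to $\mathcal E$-approachability.*

Since $\|\bar x_{\delta,t}-\bar x_{\delta,\infty}\|\le D\delta^t$, C3 says that, for each $\varepsilon>0$,
$$\lim_{\delta\to1}\ \sup_g\Pr\nolimits_{f_\delta,g}\big(d(\bar x_{\delta,\infty},S)\ge\varepsilon\big)=0.$$
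With $\delta=e^{-h}$, this is $\{w_{1,\infty}\}$-approachability. All one-element families have the same profiles, so Theorem 2 makes them equivalent.

If $f_\delta$ is constant, the displayed limit gives $\mathcal E$-approachability. The converse follows from (1) with $h=1$.

(IV) *C3, C4 and (2) with $f$ depending on $\delta$ and $t$ are equivalent.*

C3 implies this form of (2), by (III), (1) and (11).

Given (2), take $c_1=1$, $c_2=1/(16D^4)$ and $c_3=2D$. The bound required in C4 is then
$$\frac{2D}{\varepsilon}e^{-c_2\varepsilon^4/b}+\varepsilon\big(1-e^{-c_2\varepsilon^4/b}\big),\qquad b=b(\delta,t).$$
It is positive, and it exceeds the right side of (2) when $\varepsilon\le D$. When $\varepsilon>D$ the probability in question is zero, because (2) with $b\to0$ forces $S$ to meet $\operatorname{co}X$. So C4 holds.

Given C4, take $\delta=e^{-h}$ and $t=\lceil1/h\rceil$. Applying C4 with any $\varepsilon'\le\varepsilon$ shows that the upper limit, as $h\to0$, of $\sup_g\Pr(d(\bar x_{\delta,t},S)\ge\varepsilon)$ is at most $\varepsilon'$. By (3), $S$ is $\{w_{1,1}\}$-approachable, and C3 holds.

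#### A.4.2 Part (iii)

Let $C$ be a convex set as in C7. The paths with values in $C\cap\operatorname{co}X$ form a responsive set, and all their averages lie in $C$. Thus C7 implies $W$-approachability for every $W$, and in particular C5.

Every responsive set contains a path with values in $T(q)$, whose averages lie in $T(q)$. So C3 implies C1. The other implications follow from (i) by passing to subfamilies.

#### A.4.3 The remaining implications fail

In view of (iii), four counterexamples suffice.

(I) *C1 does not imply C3.*

Let $S$ be any closed nonconvex set. It contains points $a$ and $a'$ whose midpoint $z$ is not in $S$. Let $A_1=A_2=\{0,1\}$, with deterministic signal $z+(i+j-1)(a'-a)$. Identify $q$ with the probability of action 1. Then $T(q)$ contains $a$ if $q\le1/2$ and contains $a'$ if $q\ge1/2$. So C1 holds.

Let player 2 choose $j_1=1$ and $j_{n+1}=1-i_n$. He can do so because the signals let him recover $i_n$ inductively. For any nonincreasing probability vector $(\theta_n)$,
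$$\sum_n\theta_n(i_n+j_n-1)=\sum_n(\theta_n-\theta_{n+1})\,i_n\in[0,\theta_1].$$
Hence $\bar x_{\delta,\infty}\to z$ uniformly as $\delta\to1$, and C3 fails.

(II) *C2 does not imply C6.*

Let $A_1=A_2=\{0,1\}$, with signal $(i,j)$, and let
$$S=\{(\min\{z,1-z\},\,z):z\in[0,1]\}.$$
For measurable $q:(0,\infty)\to[0,1]$, define $p(\cdot)$ by $\int_0^tp=\min\{\int_0^tq,\int_0^t(1-q)\}$. Then $p$ takes values in $[0,1]$ almost everywhere. The set of paths $(p,q)$ is extendable at all times, and their averages under $\mathcal U$ lie in $S$. By Lemma 3, Theorem 1 and (i), C2 holds.

Every responsive set contains a path $y$ whose second coordinate is 0 before time 1 and 1 afterwards. The second coordinate of $\langle w_{r,\infty},y\rangle$ is then $e^{-r}$. The first is analytic in $r>0$, so it cannot equal $\min\{e^{-r},1-e^{-r}\}$ for all $r$. Thus C6 fails. (Cavounidis et al. (2025) use analyticity in the discount factor in a similar way to restrict equilibria.)

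(III) *C6 does not imply C2.*

Along the profile of a pair from $\mathcal E$, the ratio $\log(1-\gamma_2)/\log(1-\gamma_1)$ is the same at all points in $(0,1)^2$. This property passes to uniform limits. The profile of $(w_{0,2},w_{0,1})$ contains the points $(z,2z)$ for $0<z<1/2$, along which the ratio varies. By Theorem 2, some $\mathcal E$-approachable set is not $\mathcal U$-approachable.

(IV) *C5 does not imply C7.*

Let $w_1,w_2\in\mathcal G$. Their ratio is monotone on their common support, and their difference has constant sign beyond it. So $w_1-w_2$ changes sign at most twice. Since $\Phi_{w_1}-\Phi_{w_2}$ vanishes at $0$ and at $\infty$, it changes sign at most once. The same holds for $\gamma_1-\gamma_2$ whenever $\gamma$ is a uniform limit of profiles of pairs from $\mathcal G$.

Now let $v_1(t)=\frac32-t$ and $v_2(t)=v_1(t)+\frac1{10}\cos(3\pi t)$ on $(0,1)$, both being zero afterwards. These are discount functions, and
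$$\Phi_{v_2}(t)-\Phi_{v_1}(t)=\frac{\sin(3\pi t)}{30\pi}$$
changes sign twice on $(0,1)$. By Theorem 2, some $\mathcal G$-approachable set is not $\{v_1,v_2\}$-approachable. This set is securable by (i), and it violates C7 by Section A.4.2. ■

### A.5 Proof of Theorem 4

Part (i) follows from step (I) of Section A.4.3, because each of C2–C7 implies C3.

For (ii), Section A.4.2 shows that C7 is sufficient. Conversely, let $S$ be $W$-approachable and take $Y$ from Theorem 1. Choose a sequence $(q_n)$ that has every point of $Q$ as a limit point, and let $t_n=(n!)^2$. Extending successively at the times $t_n$ and passing to the limit, we obtain $y\in Y$ that lies in $T(q_n)$ on $[t_n,t_{n+1})$ for every $n$.

Let $C$ be the closure of $\{\langle w,y\rangle:w\in W\}$. It is a compact subset of $S$, and it is convex because $W$ is. The exponential density with rate $1/(n!\,(n+1)!)$ gives $[t_n,t_{n+1})$ the mass $e^{-1/(n+1)}-e^{-(n+1)}$, which tends to 1. Hence the distance between $C$ and $T(q_n)$ tends to zero. Taking a subsequence along which $q_n\to q$, we conclude that $C\cap T(q)\ne\emptyset$ for every $q\in Q$. ■
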